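\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}(\omega)}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Independent additive weighted bias tests and a one-dimensional proof of their limit null distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Ebner and Swan on the limit null distribution of their $L^2$-type goodness-of-fit statistic with estimated parameters. We pair the empirical Stein process with an independent Gaussian sequence. The resulting real random variable has a characteristic function which equals the Laplace transform of the statistic, and its limit follows from the one-dimensional central limit theorem. No limit theorem in Hilbert space, tightness estimate or spectral decomposition is needed. We illustrate the argument on the Poisson family.
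\end{abstract}

\section{Introduction}\label{sec:intro}

Stein identities are a rich source of goodness-of-fit tests, see \cite{survey} for an overview. Such a test evaluates an empirical version of the identity on a family of test functions and rejects when the outcome has a large norm. Ebner and Swan \cite{ES} carry this out for the independent additive weighted bias distributions, which include the Poisson, gamma, Dickman and compound Poisson laws. Their main result, \cite[Theorem~1]{ES}, states that under the null hypothesis, with estimated parameters, the statistic converges in law to the squared norm of a Gaussian process.

The known proofs of results of this type first linearise in the parameter and then solve an infinite-dimensional limit problem. In \cite{ES} the empirical process is compared in norm with two auxiliary processes, and both the law of large numbers and the central limit theorem in Hilbert space are invoked. The older method of de Wet and Randles \cite{dWR}, extended in \cite{CMO}, also covers non-smooth kernels and rests on the limit theory of degenerate $V$-statistics. Fern\'andez and Rivera \cite{FR} avoid that theory: they diagonalise the covariance operator, obtain the limit of finitely many coordinates, and control the remaining ones as $n$ and then the dimension tend to infinity. For related theorems on kernel tests with estimated parameters, see \cite{BRB,HN,KGBF}.

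The aim of this note is to prove the theorem of Ebner and Swan with limit theorems for real random variables only. We use the identity
\[
\E\, e^{iu\xi(f)}=e^{-u^2\|f\|^2/2},
\]
where $\xi(f)$ is the pairing of $f$ with a sequence of independent standard normal variables. Because it is exact, it replaces the norm by a single linear functional at no cost. There is then no finite-dimensional approximation of the statistic, and no error to be controlled uniformly in $n$.

The identity is classical and is known in physics as the Hubbard--Stratonovich transformation \cite{Hub}. The same pairing is a standard means of extending scalar inequalities to Hilbert spaces, see e.g.\ \cite[Section~2.3]{HNT}. In statistics, Sz\'ekely and Rizzo \cite{SR} express a weighted $L^2$-distance of characteristic functions through independent Gaussian processes. The Taylor expansion below and the resulting function $w$ are those of \cite{ES}. Our contribution is to let the randomisation replace both Hilbert space limit theorems; we do not know of an earlier proof along these lines.

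Section~\ref{sec:families} recalls the distributions under study, and Section~\ref{sec:random} introduces the randomisation. Section~\ref{sec:tests} contains the test statistic, the theorem and an example. The complete proof is in Appendix~\ref{sec:proofs}.

\section{The families of distributions}\label{sec:families}

\begin{definition}[Independent additive weighted bias distributions, \cite{ES}]
Let $a,c,d$ be real functions and $\nu$ a probability measure on $\R$. The notation $X\sim\mathrm{IAWD}(a,c,d,\nu)$ means that the law of $X$ satisfies, and is characterised by, the identity
\begin{equation}\label{eq:stein}
\E[a(X)f(X)-c(X)d(Y)f(X+Y)]=0.
\end{equation}
Here $Y\sim\nu$ is independent of $X$, and $f$ ranges over the absolutely continuous functions of polynomial growth.
\end{definition}

As in \cite[Theorem~1]{ES} we take $a(x)=x$; for general $a$ see Remark~\ref{rem:general}. We let $c,d,\nu$ depend on a parameter $\theta$ in an open set $\Theta\subset\R^p$, and put
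\[
\zeta(x,t,\theta)=c_\theta(x)\int d_\theta(y)e^{ity}\,\nu_\theta(\mathrm{d}y).
\]
If $X$ follows the law with parameter $\vartheta$, then \eqref{eq:stein} applied to $\cos(tx)$ and $\sin(tx)$ gives
\begin{equation}\label{eq:centred}
\E\big[(X-\zeta(X,t,\vartheta))e^{itX}\big]=0,\qquad t\in\R.
\end{equation}

\begin{example}[Poisson]\label{ex:poisson}
For $X\sim\mathrm{Po}(\lambda)$ one has $\E[Xf(X)-\lambda f(X+1)]=0$, so that $\zeta(x,t,\lambda)=\lambda e^{it}$.
\end{example}

\section{A Gaussian randomisation}\label{sec:random}

Fix a positive integrable weight $\omega$, and let $\HH$ be the $L^2$-space of functions $f:\R\to\C$ with norm given by $\|f\|^2=\int|f(t)|^2\omega(t)\,\mathrm{d}t$. We regard it as a \emph{real} Hilbert space, with inner product $\mathrm{Re}\int f_1\overline{f_2}\,\omega$. Choose an orthonormal basis and write $f^{(1)},f^{(2)},\ldots$ for the real coordinates of $f$. Let $\xi=(\xi_1,\xi_2,\ldots)$ be iid standard normal variables, and set
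\[
\xi(f)=\sum_{k\ge1}\xi_kf^{(k)},
\]
with the value $0$ if the series diverges. Wherever the series involved converge, $\xi(f)$ is real-linear in $f$. This holds pathwise, hence also for random coefficients. For vectors of functions, $\xi$ acts on each component. The mean $\E V$ of a random element with $\E\|V\|<\infty$ has the coordinates $\E V^{(k)}$; by Fubini's theorem it agrees with the pointwise mean.

\begin{lemma}\label{lem:xi}
Let $V$ be a random element of $\HH$ independent of $\xi$. Then the series $\xi(V)$ converges almost surely, and the following hold.
\begin{enumerate}
\item[(i)] $\xi(V)$ has the same law as $\xi_1\|V\|$. In particular, $\E|\xi(V)|^q\le\E\|V\|^q$ for $q=1,2$, and
\begin{equation}\label{eq:key}
\E\,e^{iu\xi(V)}=\E\,e^{-u^2\|V\|^2/2},\qquad u\in\R.
\end{equation}
\item[(ii)] If $\E\|V\|<\infty$, then $\E[\xi(V)\mid\xi]=\xi(\E V)$ almost surely.
\end{enumerate}
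\end{lemma}

We combine \eqref{eq:key} with the continuity theorem for Laplace transforms \cite[Section~XIII.1, Theorem~2]{Fel}: if $T,T_1,T_2,\ldots$ take values in $[0,\infty)$ and $\E e^{-zT_n}\to\E e^{-zT}$ for every $z>0$, then $T_n\cd T$.

\section{Goodness-of-fit tests for IAWD families}\label{sec:tests}

\subsection{The test statistic}

Let $X,X_1,X_2,\ldots$ be iid, and let $\widehat\vartheta_n$ be an estimator computed from $X_1,\ldots,X_n$. The test of \cite{ES} rejects for large values of
\[
\widehat T^n_\omega=\|D_n\|^2,\qquad\text{where}\quad
D_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(X_j-\zeta(X_j,t,\widehat\vartheta_n)\big)e^{itX_j}.
\]

\subsection{Limit null distribution}

Suppose that the null hypothesis holds with true parameter $\vartheta$, and write
\[
g(x,t)=(x-\zeta(x,t,\vartheta))e^{itx},\qquad h(x,t)=e^{itx}\nabla_\vartheta\zeta(x,t,\vartheta).
\]
We abbreviate the function $g(x,\cdot)$ to $g(x)$, and likewise for other functions of $(x,t)$. The assumptions are those of \cite{ES}, made explicit as explained in Remark~\ref{rem:assumptions}.
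\begin{enumerate}
\item[(A1)] On a ball $U\subset\Theta$ centred at $\vartheta$, the map $\theta\mapsto\zeta(x,t,\theta)$ is twice differentiable, and the norm of its Hessian is at most $M(x,t)$.
\item[(A2)] For some $\R^p$-valued function $\ell=\ell(\cdot,\vartheta)$ with $\E\ell(X)=0$ and $\E|\ell(X)|^2<\infty$,
\[
\delta_n:=\sqrt n(\widehat\vartheta_n-\vartheta)=\frac1{\sqrt n}\sum_{j=1}^n\ell(X_j)+o_\PP(1).
\]
\item[(A3)] The expectations in \eqref{eq:w} and \eqref{eq:kernel} below exist, and $\E\|g(X)\|^2$, $\E\|h(X)\|$ and $\E\|M(X)\|$ are finite.
\end{enumerate}
Define
\begin{equation}\label{eq:w}
b(t)=\E\,h(X,t),\qquad w(x,t)=g(x,t)-b(t)^\top\ell(x).
\end{equation}

\begin{theorem}[limit null distribution, {\cite[Theorem~1]{ES}}]\label{thm:main}
If (A1)--(A3) hold, then
\[
\widehat T^n_\omega\cd\|\W\|^2\qquad\text{as }n\to\infty.
\]
Here $\W$ is the centred Gaussian element of $\HH$ with $\W(-t)=\overline{\W(t)}$ whose covariance kernel $K_\vartheta(s,t)=\E[\W(s)\overline{\W(t)}]$ is
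\begin{align}
K_\vartheta(s,t)&=\E\big[w(X,s)\overline{w(X,t)}\big]\label{eq:kernel}\\
&=\E\big[g(X,s)\overline{g(X,t)}\big]
+b(s)^\top\Big(\E\big[\ell(X)\ell(X)^\top\big]\,\overline{b(t)}-\E\big[\ell(X)\overline{g(X,t)}\big]\Big)\nonumber\\
&\qquad-\overline{b(t)}^{\top}\E\big[\ell(X)g(X,s)\big].\nonumber
\end{align}
\end{theorem}

The second expression is the kernel displayed in \cite{ES}. The symmetry of $\W$, which $D_n$ shares, is implicit there. It gives $\E[\W(s)\W(t)]=K_\vartheta(s,-t)$, so that $K_\vartheta$ determines the law of the complex process $\W$. The proof also constructs $\W$, and shows that $\|\W\|^2$ has the same law as the conditional variance $\mathrm{Var}(\xi(w(X))\mid\xi)$.

\begin{example}[Example \ref{ex:poisson} continued]\label{ex:poisson2}
Take $\widehat\lambda_n=\overline X_n$, so that $\ell(x)=x-\lambda$ and $h(x,t)=e^{it(x+1)}$. Let $F(x)$ be the value of $\xi$ at the function $t\mapsto e^{itx}$. Then $F$ is a centred stationary Gaussian sequence with $\E[F(x)F(y)]=\int\cos(t(x-y))\omega(t)\,\mathrm{d}t$, and
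\[
\xi(D_n)=\frac1{\sqrt n}\sum_{j=1}^n\big(X_jF(X_j)-\overline X_nF(X_j+1)\big).
\]
Thus $\xi(D_n)$ is the empirical Stein identity at one random test function. With $p_x=e^{-\lambda}\lambda^x/x!$, the limit law of $\widehat T^n_\omega$ is the law of
\[
\sum_{x\ge0}p_x\Big(xF(x)-\lambda F(x+1)-(x-\lambda)\sum_{y\ge0}p_yF(y+1)\Big)^2.
\]
\end{example}

\begin{remark}\label{rem:assumptions}
In \cite{ES}, (A3) asks that all expectations exist. We have listed the ones we use. The proof in \cite{ES} needs each of them, and it uses the same bound $M(x,t)$ with a second moment in place of our first.

The arXiv version of \cite{ES} prints the remainder in the expansion of $\widehat\vartheta_n$ as $o_\PP(1)$. This has to be read as $o_\PP(n^{-1/2})$, which is our (A2) and is what the proof there uses. Indeed, in Example~\ref{ex:poisson2} the estimator $\overline X_n+n^{-1/4}$ satisfies the printed condition. It changes $D_n$ by $-n^{1/4}\bar h_n$, where $\bar h_n=n^{-1}\sum_jh(X_j)$. Since $\E\|\bar h_n-b\|^2\le n^{-1}\int\omega$ and $|b(t)|=e^{\lambda(\cos t-1)}>0$, the statistic then tends to infinity in probability.
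\end{remark}

\begin{remark}\label{rem:general}
Apart from (A1)--(A3), the proof uses only \eqref{eq:centred} and $\zeta(x,-t,\theta)=\overline{\zeta(x,t,\theta)}$. A general coefficient $a_\theta$ in \eqref{eq:stein} is therefore covered by replacing $\zeta$ with $\zeta+x-a_\theta(x)$ throughout. A known parameter corresponds to $\widehat\vartheta_n=\vartheta$ and $\ell=0$.
\end{remark}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
Given $V$, the terms $\xi_kV^{(k)}$ are independent centred normal variables whose variances add up to $\|V\|^2$. Their sum therefore converges almost surely and has conditional law $N(0,\|V\|^2)$, which proves (i). Claim (ii) is clear for the projection $V_m$ of $V$ onto the first $m$ basis vectors. By dominated convergence $\E\|V-V_m\|\to0$, so by (i) both sides pass to the limit in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
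Let $N_1,N_2,\ldots$ be iid standard normal, and take this sequence, $\xi$ and the data mutually independent.

\smallskip
\noindent\emph{The limit.}
By \eqref{eq:centred}, (A2) and (A3), $w(X)$ is centred and $\E\|w(X)\|^2<\infty$. Let $(\phi_r)$ be an orthonormal basis of the real, centred, square integrable functions of $X$, and put $v_r(t)=\E[\phi_r(X)w(X,t)]$. Parseval's identity gives $\sum_rv_r(s)\overline{v_r(t)}=K_\vartheta(s,t)$, and hence $\sum_r\|v_r\|^2=\E\|w(X)\|^2$. Thus the series
\[
w(X)=\sum_r\phi_r(X)v_r,\qquad \W:=\sum_rN_rv_r
\]
converge in mean square, both at each $t$ and in $\HH$. Since $v_r(-t)=\overline{v_r(t)}$, this $\W$ is the Gaussian element of the statement. By Lemma~\ref{lem:xi}(i) with $q=2$, we may apply $\xi$ to both series term by term. So, given $\xi$, the variables $\xi(w(X))$ and $\xi(\W)$ are centred with the same variance
\[
\sigma^2=\sum_r\xi(v_r)^2,
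\]
and $\xi(\W)$ is normal. This variance is almost surely finite, because $\E\sigma^2=\sum_r\|v_r\|^2$.

\smallskip
\noindent\emph{Linearisation.}
By (A2), $\delta_n=O_\PP(1)$, so $\widehat\vartheta_n\in U$ with probability tending to one. On that event Taylor's inequality and (A1) give
\[
D_n=\frac1{\sqrt n}\sum_{j=1}^ng(X_j)-\delta_n^\top\frac1n\sum_{j=1}^nh(X_j)+R_n,
\qquad
\|R_n\|\le\frac{|\delta_n|^2}{2\sqrt n}\cdot\frac1n\sum_{j=1}^n\|M(X_j)\|.
\]
Hence $\|R_n\|=o_\PP(1)$ by (A3), and $\xi(R_n)=o_\PP(1)$ by Lemma~\ref{lem:xi}(i). Given $\xi$, the vectors $\xi(h(X_j))\in\R^p$ are iid and integrable, with mean $\xi(b)$ by Lemma~\ref{lem:xi}(ii). The ordinary strong law, applied to each component, shows that their average tends to $\xi(b)$ almost surely. Applying $\xi$ to the expansion and inserting (A2), we obtain
\begin{equation}\label{eq:linear}
\xi(D_n)=S_n+o_\PP(1),\qquad S_n:=\frac1{\sqrt n}\sum_{j=1}^n\xi(w(X_j)).
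\end{equation}

\smallskip
\noindent\emph{Convergence.}
Given $\xi$, the summands of $S_n$ are iid real variables with mean $0$ and variance $\sigma^2$. For each $u\in\R$, the one-dimensional central limit theorem yields
\[
\E[e^{iuS_n}\mid\xi]\longrightarrow e^{-u^2\sigma^2/2}=\E[e^{iu\xi(\W)}\mid\xi]\qquad\text{almost surely}.
\]
Take expectations by bounded convergence. With \eqref{eq:linear} and \eqref{eq:key} this gives
\[
\E\,e^{-u^2\widehat T^n_\omega/2}=\E\,e^{iu\xi(D_n)}\longrightarrow\E\,e^{-u^2\sigma^2/2}=\E\,e^{iu\xi(\W)}=\E\,e^{-u^2\|\W\|^2/2}.
\]
By the continuity theorem for Laplace transforms, $\widehat T^n_\omega\cd\|\W\|^2$, and $\|\W\|^2$ has the law of $\sigma^2$.
\end{proof}

\end{document}
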